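# Rank-Constrained Optimization on Arbitrary Matrix Manifolds: A Rank Slack Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal M\subseteq\mathbb R^{m\times n}$, $n\le m$, be an embedded $C^1$ submanifold of codimension $p$. Rank-adaptive optimization on $\mathcal M$ relies on a tangent cone rule, a retraction that controls the rank, and an error bound. All three can fail without transversality. We prove that all three hold locally on every $\mathcal M$ if the rank may exceed its nominal value by at most $\sqrt{2p}$, and we find the exact worst-case excess. With an excess of order $\sqrt p$, feasibility can be restored inside a linear space of low-rank matrices that is efficiently computable and has worst-case optimal conditioning up to a constant. Under Lipschitz assumptions, this gives a feasible descent method that stops after $O(\epsilon^{-2})$ rank updates, either at an $\epsilon$-critical point on $\mathcal M$ or with its rank budget used up to within that excess. A semidefinite version is proved under Robinson's condition.

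## 1 Introduction

The subject of this paper is the problem

$$\min_{X\in\mathcal M_{\le k}} f(X),\qquad \mathcal M_{\le k}=\mathcal M\cap\mathbb R^{m\times n}_{\le k}, \tag{1}$$

where $k\le n\le m$, the set $\mathbb R^{m\times n}_{\le k}$ consists of the matrices of rank at most $k$, and $\mathcal M$ is a submanifold of codimension $p$.

The case $\mathcal M=\mathbb R^{m\times n}$ is well understood. At a point of rank $r<k$, the tangent cone captures at least a fraction $\sqrt{(k-r)/(n-r)}$ of the gradient [2]. Raising the rank therefore gives descent unless the gradient vanishes. The difficulties near points of lower rank are analyzed and resolved in [3, 4].

Zhou, Huang, Gallivan, Van Dooren and Absil [1] proposed rank adaptation on a general $\mathcal M$. That generality needs a geometric theory, because the tangent cone formula in [1, Section 2] does not always hold. For $\mathcal M=\{\operatorname{diag}(t,t^2)\}$, whose fixed-rank parts are manifolds, the formula makes $\operatorname{diag}(1,0)$ tangent to $\mathcal M_{\le1}=\{0\}$. Later intersection rules and retractions assume a constraint qualification [5], orthogonal invariance [6], an error bound or transversality condition [7], or a clean intersection [8]. The analyses of factorized semidefinite programs in [9, 10] also assume a qualification.

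We show that a small amount of extra rank, called *slack*, can replace these assumptions. The amount is governed by

$$s(q)=\max\{s\in\mathbb Z_{\ge0} : s(s+1)/2\le q\}\le\sqrt{2q}.$$

There are four contributions.

1. If transversality fails at a point in $d\le p$ dimensions, slack $s(d)$ restores the local theory. No smaller slack does so in general. The transversal case is $d=0$.
2. The inequality of [2] holds on every $\mathcal M$ after subtracting $s(p+1)-1$ from $k-r$. Kantorovich's existence theorem has a similar low-rank form.
3. For any slack $\bar s$ between $50\sqrt p$ and $n$, we construct a linear space of corrections of rank at most $\bar s$ with conditioning $O(\sqrt{n/\bar s})$. Both orders are optimal. This yields a feasible algorithm whose complexity, under Lipschitz assumptions, involves no singular value of an iterate and no transversality constant.
4. We treat positive semidefinite matrices under Robinson's condition, and we reduce weighted low-rank approximation with $p$ linear constraints to the unconstrained problem, with slack $s(p)$.

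The number $s(p)$ is the Barvinok–Pataki bound [11, 12]. It is known that a consistent system of $p$ *linear* equations has a solution of rank at most $s(p)$, also for rectangular matrices [13]. Such bounds are used for linear semidefinite programs in [14] and for linearized neural networks in [15]. They do not directly extend to nonlinear equations, since the ranks of successive Newton corrections add up.

Our proofs adapt three known ideas. One is algebraic shifting, as used in [16]. Another is the link between eigenvalue multiplicities and systems of quadratic equations [17, 18]. The third is the barrier method of [19], with a higher-power potential as in [20]. A square-root saving from using both left and right vectors also appears, with logarithmic factors, in structured matrix learning [21].

Section 2 presents the algorithm. The results are stated in Section 3 and proved in Section 4. Section 5 contains the application.

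## 2 A Descent Algorithm with Rank Slack

Throughout, $\mathcal M$ is an embedded $C^\nu$ submanifold with $\nu\ge1$, and $f$ is $C^1$ on the ambient space. Locally, $\mathcal M=h^{-1}(0)$ for a $C^\nu$ submersion $h$ into $\mathbb R^p$. Matrices carry the Frobenius norm and linear maps the operator norm. We write $P_{\mathcal N}$ for orthogonal projection, $J^+$ for a pseudoinverse, and $\operatorname{grad}f$ for the gradient on $\mathcal M$.

Tangent cones are Bouligand cones. The norm of a projection of $-\operatorname{grad}f(X)$ onto $\mathrm T_X\mathcal M_{\le k}$ is

$$\chi_k(X)=\max\{-\langle\nabla f(X),\xi\rangle:\ \xi\in\mathrm T_X\mathcal M_{\le k},\ \|\xi\|\le1\}.$$

The point $X$ is *critical* for (1) if $\chi_k(X)=0$.

Let $X$ have rank $r$. After orthogonal changes of basis, $X=\operatorname{diag}(X_{11},0)$ with $X_{11}$ invertible of order $r$. Partition every matrix $\xi$ conformally and put

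$$c(\xi)=X+\xi+\operatorname{diag}\big(0,\ \xi_{21}(X_{11}+\xi_{11})^{-1}\xi_{12}\big).$$

This is an analytic diffeomorphism near $0$ with $\mathrm Dc(0)=I$. The Schur complement and the tangent cone formula of [2] give

$$\operatorname{rank}c(\xi)=r+\operatorname{rank}\xi_{22},\qquad \mathrm T_X\mathbb R^{m\times n}_{\le k}=\{\xi:\operatorname{rank}\xi_{22}\le k-r\}. \tag{2}$$

**Definition 1 (Defect).** The *defect* of $\mathcal M$ at $X$ is

$$d=\dim\{N\in\mathrm N_X\mathcal M: X^TN=0,\ NX^T=0\}.$$

Thus $d\le p$, and $d=0$ means that $\mathcal M$ is transversal at $X$ to the manifold of rank-$r$ matrices.

**Definition 2 (Retraction with slack).** A *rank-related retraction with slack $s$* at $X$ is a $C^\nu$ map $R_X$ from a neighborhood of $0$ in $\mathrm T_X\mathcal M$ to $\mathcal M$ such that $R_X(0)=X$, $\mathrm DR_X(0)=I$ and

$$\operatorname{rank}R_X(\eta)\le r+\operatorname{rank}\eta_{22}+s.$$

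This variant of [1, Definition 1] bounds the rank by a quantity that can be read directly from $\eta$.

For $U\in\mathbb R^{m\times a}$ and $V\in\mathbb R^{n\times b}$ with orthonormal columns, define the *correction space*

$$\mathcal C(U,V)=\{UZ_1+Z_2V^T: Z_1\in\mathbb R^{a\times n},\ Z_2\in\mathbb R^{m\times b}\}.$$

Its *width* is $a+b$. It is a linear space of matrices of rank at most $a+b$, so corrections from it can be added repeatedly without accumulating rank.

The algorithm alone needs two further assumptions.

(i) $\mathcal M=h^{-1}(0)$ for a $C^1$ map $h:\mathbb R^{m\times n}\to\mathbb R^p$ whose derivative is surjective on $\mathcal M$.

(ii) There are constants $L,L_f,G>0$ and $f_*$ such that, for every $X\in\mathcal M$ with $f(X)\le f(X_0)$ and every $\|Z\|\le1/L$, we have $f(X)\ge f_*$, $\|\nabla f(X)\|\le G$ and

$$\|\mathrm Dh(X)^+(\mathrm Dh(X+Z)-\mathrm Dh(X))\|\le L\|Z\|,\qquad \|\nabla f(X+Z)-\nabla f(X)\|\le L_f\|Z\|.$$

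Assumption (ii) holds if $f$ and $h$ are $C^2$ and this sublevel set is compact. Fix an integer $\bar s$ with $50\sqrt{p+1}\le\bar s\le k$, and set

$$\gamma^2=\frac{\bar s}{170\,n},\qquad K=L_f+2GL,\qquad \theta=\frac{\gamma^2}{14K}.$$

**Algorithm 1: Rank-Adaptive Descent with Slack**

Given $X_0\in\mathcal M_{\le k}$ and $\epsilon>0$, do the following for $i=0,1,2,\dots$

1. Obtain $X\in\mathcal M_{\le k}$ with $f(X)\le f(X_i)$ by any method, such as a fixed-rank Riemannian solver. The choice $X=X_i$ is allowed.
2. Set $g=\operatorname{grad}f(X)$ and $t=\theta\|g\|$. Let $Y$ be a truncated SVD of $X$ of least rank with $\|X-Y\|\le t$.
3. If $\|g\|\le\epsilon$ or $\operatorname{rank}Y>k-\bar s$, return $X$.
4. Compute the space $\mathcal C$ of Theorem 4 for $\mathcal N=\mathrm N_X\mathcal M\oplus\mathbb Rg$.
5. Put $H=(h,\ f-f(X)+t\|g\|)$ and $J=\mathrm DH(X)$. Iterate $Z\leftarrow Z-(J|_{\mathcal C})^+H(Y+Z)$ from $Z=0$. Let $X_{i+1}$ be the limit of $Y+Z$.

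The algorithm never projects onto $\mathcal M_{\le k}$ or onto its tangent cone.

## 3 Main Theoretical Results

**Theorem 1 (Local Result).** *Let $X\in\mathcal M$ have rank $r$ and defect $d$, and let $k\ge r$.*

*(a) There is a $C^\nu$ map $\Pi$ from an ambient neighborhood of $X$ into $\mathcal M$ that fixes the points of $\mathcal M$ and satisfies $\operatorname{rank}\Pi(Y)\le\operatorname{rank}Y+s(d)$.*

*(b) There is a rank-related retraction with slack $s(d)$ at $X$, and*

$$\mathrm T_X\mathcal M_{\le k}\ \subseteq\ \mathrm T_X\mathcal M\cap\mathrm T_X\mathbb R^{m\times n}_{\le k}\ \subseteq\ \mathrm T_X\mathcal M_{\le k+s(d)}.$$

*(c) There is a constant $C$ such that, for all $Y$ near $X$,*

$$\operatorname{dist}(Y,\mathcal M_{\le k+s(d)})\le C\big(\operatorname{dist}(Y,\mathcal M)+\operatorname{dist}(Y,\mathbb R^{m\times n}_{\le k})\big).$$

*(d) If $k-r\ge s(d+1)$ and $X$ is critical for (1), then $\operatorname{grad}f(X)=0$.*

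**Theorem 2 (Sharpness).** *Let $d,r\ge1$ and $n-r>s(d+1)$. There is an analytic $\mathcal M$ of codimension $d$, with a point of rank $r$ and defect $d$, for which (a), (b) and (c) fail at $k=r$ if $s(d)$ is replaced by $s(d)-1$. There are also an affine $\mathcal M$ with the same parameters and an affine $f$ for which the conclusion of (d) fails at $k-r=s(d+1)-1$.*

The constants in Theorem 1 may be large when $\mathcal M$ is close to having a greater defect. Using $p$ in place of $d$ gives explicit constants.

**Theorem 3 (Uniform Bounds).**

*(a) Let $h:\mathbb R^{m\times n}\to\mathbb R^p$ be $C^1$, with $p\ge1$, and let $J=\mathrm Dh(Y)$ be surjective. Let $1\le j\le n$, $\delta=\|J^+h(Y)\|$ and $\rho=2\delta\sqrt{n/j}$. Suppose that $\|J^+(\mathrm Dh(Y+Z)-J)\|\le L\|Z\|$ for $\|Z\|\le\rho$, and that $2L\delta<j/n$. Then some $Z$ satisfies*

$$h(Y+Z)=0,\qquad \|Z\|\le\rho,\qquad \operatorname{rank}Z\le j+s(p)-1.$$

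*(b) If $X\in\mathcal M$ has rank $r$ and $r+s(p+1)\le k\le n$, then*

$$\chi_k(X)\ \ge\ \sqrt{\frac{k-r+1-s(p+1)}{n-r}}\ \|\operatorname{grad}f(X)\|.$$

For $j=n$, the hypothesis in (a) is Kantorovich's condition. For $p=0$, part (b) is the inequality of [2].

Theorem 3 is proved by a fixed point argument. The next result is constructive.

**Theorem 4 (Optimal Correction Spaces).** *Let $\mathcal N\subseteq\mathbb R^{m\times n}$ be a subspace of dimension $q\ge1$, and let $\bar s$ be an integer with $50\sqrt q\le\bar s\le n$. There is a correction space $\mathcal C$ of width at most $\bar s$ such that*

$$\|P_{\mathcal C}N\|^2\ge\frac{\bar s}{170\,n}\,\|N\|^2\qquad\text{for all }N\in\mathcal N. \tag{3}$$

*It can be computed deterministically with polynomially many arithmetic operations and symmetric eigendecompositions.*

Both orders are optimal. If $\mathcal N$ contains the $m\times n$ identity matrix, no space of matrices of rank at most $\bar s$ gives a factor above $\bar s/n$. If $\mathcal N$ contains all lower triangular matrices supported on the leading block of order $s(q)$, any positive factor forces $P_{\mathcal N}\mathcal C=\mathcal N$. Then $\mathcal C$ contains a matrix whose leading block is unit upper triangular, so $\bar s\ge s(q)$. The numerical constants have not been optimized.

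**Theorem 5 (Global Result).** *Assume (i), (ii) and $50\sqrt{p+1}\le\bar s\le k$. Then the iteration in Step 5 converges with factor $1/2$, and every $X_i$ lies in $\mathcal M_{\le k}$. After at most $(f(X_0)-f_*)/(\theta\epsilon^2)$ executions of Step 5, Algorithm 1 returns a point with*

$$\|\operatorname{grad}f(X)\|\le\max\big\{\epsilon,\ \theta^{-1}\operatorname{dist}(X,\mathbb R^{m\times n}_{\le k-\bar s})\big\}.$$

So the method cannot stall with a large gradient near matrices of rank at most $k-\bar s$. When the last $\bar s$ available singular values are not small, the theorem does not assert criticality for (1). The output then has whatever property Step 1 guarantees.

For the last result, $\mathcal M$ has codimension $p$ in the space of symmetric $n\times n$ matrices. Let $\mathcal M^+_{\le k}$ be the set of its positive semidefinite points of rank at most $k$, and put $\mathcal K_X=\{S\succeq0:SX=0\}$.

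**Theorem 6 (Semidefinite Result).** *Let $X\in\mathcal M$ be positive semidefinite of rank $r$. Assume Robinson's condition $\mathrm N_X\mathcal M\cap\mathcal K_X=\{0\}$.*

*(a) There is a constant $C$ such that every $Y\succeq0$ near $X$ satisfies $\operatorname{dist}(Y,\mathcal M^+_{\le\operatorname{rank}Y+s(p)})\le C\operatorname{dist}(Y,\mathcal M)$.*

*(b) If $k\ge r+s(p+1)$ and $X$ is critical for $f$ on $\mathcal M^+_{\le k}$, then $\nabla f(X)\in\mathrm N_X\mathcal M+\mathcal K_X$. That is, $X$ is a KKT point of the semidefinite problem without the rank bound.*

Robinson's condition does not involve the rank bound. For affine $\mathcal M$ it is Slater's condition.

## 4 Proofs

### 4.1 The local result and its sharpness

**Lemma 1.** *For every $q$-dimensional subspace $\mathcal N$ of matrices, there is a correction space $\mathcal C$ of width at most $s(q)$ with $\mathcal C^\perp\cap\mathcal N=\{0\}$.*

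*Proof.* For bases $u_1,\dots,u_m$ and $v_1,\dots,v_n$, attach the vector $P_{\mathcal N}(u_iv_j^T)$ to the cell $(i,j)$. For each set of cells, the dimension of the span of its vectors is maximal for almost all bases. Fix bases that attain all these maxima. The dimensions are then invariant under permutations of the rows and of the columns of the grid.

Order the cells lexicographically. Call a cell *new* if its vector is not spanned by those of its predecessors. There are exactly $q$ new cells.

Suppose that $(i,j)$ is not new. Exchanging rows $i$ and $i+1$ sends its predecessors to predecessors of $(i+1,j)$. Hence $(i+1,j)$ is not new. Exchanging columns $j$ and $j+1$ shows likewise that $(i,j+1)$ is not new.

Let $s=s(q)$. There are $(s+1)(s+2)/2>q$ pairs of nonnegative integers with $a+b\le s$. For one of them, $(a+1,b+1)$ is outside the grid or is not new. Every new cell then has $i\le a$ or $j\le b$. Let $U$ span the $u_i$ with $i\le a$, and let $V$ span the $v_j$ with $j\le b$. Then $P_{\mathcal N}\mathcal C(U,V)=\mathcal N$, which is the claim. ∎

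*Proof of Theorem 1.* The elements of $\mathrm N_X\mathcal M$ supported on the $(2,2)$ block form a space of dimension $d$. Apply Lemma 1 to it within that block, obtaining $\mathcal C_0$. No nonzero element of $\mathrm N_X\mathcal M$ is orthogonal to $\{\xi:\xi_{22}\in\mathcal C_0\}$. This space therefore contains a subspace $\mathcal Z$ with

$$\mathcal Z\oplus\mathrm T_X\mathcal M=\mathbb R^{m\times n},\qquad \operatorname{rank}Z_{22}\le s(d)\quad\text{for all }Z\in\mathcal Z. \tag{4}$$

(a) By (4) and the implicit function theorem, the equation $h(c(\xi+z))=0$ has a unique small solution $z(\xi)\in\mathcal Z$ for small $\xi$, and $z$ is $C^\nu$. Define $\Pi(c(\xi))=c(\xi+z(\xi))$. Uniqueness shows that $\Pi$ fixes $\mathcal M$, and (2) gives the rank bound.

(b) Take $R_X(\eta)=\Pi(c(\eta))$. Its derivative at $0$ is the identity on $\mathrm T_X\mathcal M$, because $\Pi$ fixes $\mathcal M$. The curves $t\mapsto R_X(t\eta)$ prove the second inclusion. The first is immediate.

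(c) Let $Y_k$ be a best approximation of $Y$ of rank at most $k$. It is near $X$, since $k\ge r$. The map $\Pi$ is locally Lipschitz and fixes $\mathcal M$, so

$$\|\Pi(Y_k)-Y_k\|\le C'\operatorname{dist}(Y_k,\mathcal M)\le C'\big(\operatorname{dist}(Y,\mathcal M)+\|Y-Y_k\|\big).$$

Since $\Pi(Y_k)\in\mathcal M_{\le k+s(d)}$, the bound follows.

(d) Suppose that $\operatorname{grad}f(X)\ne0$. Then $(h,f)$ is a submersion at $X$, and its level set has defect at most $d+1$. Let $\mathcal Z$ be the space (4) for this level set. The map $Z\mapsto(h,f)(c(Z))$ is a local diffeomorphism on $\mathcal Z$. Hence there is a $C^1$ curve $c(Z(t))$ through $X$ in $\mathcal M_{\le k}$ along which $f=f(X)-t$. So $X$ is not critical. ∎

*Proof of Theorem 2.* Fix $X$ of rank $r$, and write $D=\xi_{22}$ and $s=s(d)$. Impose

$$D_{ij}=0\quad(j<i\le s),\qquad D_{ii}=\|\xi\|^2\quad(i\le s).$$

Set further entries of $D$ to zero until there are $d$ equations. Their derivatives at $0$ are distinct coordinates of $D$. The image under $c$ of the small solutions is therefore an analytic manifold $\mathcal M$ of codimension $d$, with defect $d$ at $X$.

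At a nonzero solution, $D$ has an invertible triangular block of order $s$. Thus $\mathcal M_{\le r+s-1}=\{X\}$. On the other hand, any $\eta\neq0$ with $\eta_{22}=0$ is tangent to both $\mathcal M$ and $\mathbb R^{m\times n}_{\le r}$. So (b) fails with slack $s-1$, and hence so does (a). The points $c(t\eta)$ have rank $r$, lie within $o(t)$ of $\mathcal M$, and are at distance of order $t$ from $X$. So (c) fails too.

For (d), let $s=s(d+1)$. Impose $D_{ij}=0$ for $j<i\le s$, together with $D_{11}=\dots=D_{ss}$. Set entries of $D$ not yet involved to zero until there are $d$ equations. Let $\mathcal M$ consist of the resulting matrices $X+\xi$, and let $f(X+\xi)=D_{11}$. Then $\operatorname{grad}f(X)\ne0$. By (2), every direction tangent to $\mathcal M_{\le r+s-1}$ has $\operatorname{rank}D<s$, and hence $D_{11}=0$. So $X$ is critical. ∎

### 4.2 The uniform bounds

We use the *acute angle lemma*, a standard consequence of Brouwer's theorem. Let $F$ be a continuous map from a closed ball centered at $0$ in a Euclidean space into that space. If $\langle F(y),y\rangle\ge0$ on the boundary, then $F$ has a zero.

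**Lemma 2.** *Let $X$ have rank $r$, and let $\mathcal N$ be a subspace of dimension $q\ge1$. Let $1\le j\le n-r$ and $0<\alpha<\sqrt{j/(n-r)}$. There is a continuous map $\Theta:\mathcal N\to\mathbb R^{m\times n}$ with*

$$\|\Theta(N)\|=\|N\|,\qquad \langle N,\Theta(N)\rangle\ge\alpha\|N\|^2,\qquad \operatorname{rank}\Theta(N)_{22}\le j+s(q)-1.$$

*Proof.* Let $s=s(q)$. If $j+s>n-r$, take $\Theta(N)=N$.

Otherwise, consider the semialgebraic set of $(m-r)\times(n-r)$ matrices with $\sigma_j=\sigma_{j+s}$. In the thin SVD, this condition removes $s$ parameters. Rotating the $s+1$ corresponding pairs of singular vectors together does not change the matrix, which removes $s(s+1)/2$ more. The set therefore has codimension at least $s(s+3)/2\ge q$.

The unit sphere of $\mathcal N$ has dimension $q-1$. So for almost every linear map $N\mapsto\tilde N$ from $\mathcal N$ to $\mathbb R^{m\times n}$, the block $\tilde N_{22}$ has $\sigma_j>\sigma_{j+s}$ for all $N\ne0$. Choose such a map with $\|\tilde N-N\|\le\varepsilon\|N\|$.

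For $N\ne0$, obtain $\hat N$ from $\tilde N$ by multiplying each singular value $\sigma_i$ of $\tilde N_{22}$ by

$$w_i=\min\Big\{1,\ \frac{(\sigma_i-\sigma_{j+s})_+}{\sigma_j-\sigma_{j+s}}\Big\}.$$

The functional calculus for $\tilde N_{22}^T\tilde N_{22}$ shows that $\hat N$ is continuous in $N$. The weights lie in $[0,1]$. They equal $1$ for $i\le j$ and $0$ for $i\ge j+s$. Therefore $\operatorname{rank}\hat N_{22}\le j+s-1$ and

$$\langle\tilde N,\hat N\rangle\ge\|\hat N\|^2\ge\frac j{n-r}\|\tilde N\|^2.$$

Put $\Theta(N)=\|N\|\hat N/\|\hat N\|$ and $\Theta(0)=0$. Then

$$\langle N,\Theta(N)\rangle\ge\big((1-\varepsilon)\sqrt{j/(n-r)}-\varepsilon\big)\|N\|^2,$$

which suffices for small $\varepsilon$. ∎

*Proof of Theorem 3.* (a) Assume $\delta>0$. The hypothesis gives $\delta+L\rho^2/2<2\delta=\rho\sqrt{j/n}$. Choose $\alpha<\sqrt{j/n}$ with $\alpha\rho\ge\delta+L\rho^2/2$.

Apply Lemma 2 with $X=0$ and $\mathcal N=(\ker J)^\perp$, and put $F(N)=J^+h(Y+\Theta(N))$. Since $J^+J=P_{\mathcal N}$, Taylor's formula gives

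$$\langle F(N),N\rangle\ge\rho\,(\alpha\rho-\delta-L\rho^2/2)\ge0\qquad\text{for }\|N\|=\rho.$$

At a zero of $F$, the matrix $Z=\Theta(N)$ has the required properties.

(b) Assume $g=\operatorname{grad}f(X)\ne0$. Put $\eta=-g/\|g\|$, $\mathcal N=\mathrm N_X\mathcal M\oplus\mathbb R\eta$ and $j=k-r+1-s(p+1)$. Take $0<\alpha'<\alpha<\sqrt{j/(n-r)}$, and take $\Theta$ from Lemma 2. Define

$$F_t(N)=t^{-1}\mathrm Dh(X)^+h\big(c(t\Theta(N))\big)+\big(\langle\eta,\Theta(N)\rangle-\alpha'\big)\eta.$$

As $t\downarrow0$, this converges uniformly on the unit ball of $\mathcal N$ to $P_{\mathcal N}\Theta(N)-\alpha'\eta$. On the unit sphere, the inner product of the limit with $N$ is at least $\alpha-\alpha'$. So $F_t$ has a zero $N_t$ for small $t$.

The two terms of $F_t$ are orthogonal, so both vanish at $N_t$. Thus $\xi_t=\Theta(N_t)$ satisfies

$$c(t\xi_t)\in\mathcal M_{\le k},\qquad\|\xi_t\|\le1,\qquad\langle\eta,\xi_t\rangle=\alpha'.$$

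Any limit point of $\xi_t$ lies in $\mathrm T_X\mathcal M_{\le k}$. Hence $\chi_k(X)\ge\alpha'\|g\|$. Let $\alpha'$ tend to $\sqrt{j/(n-r)}$. ∎

### 4.3 Optimal correction spaces

*Proof of Theorem 4.* We build $U$ and $V$ one column at a time. For the current $U$ and $V$, write

$$N'=(I-UU^T)N(I-VV^T),\qquad\text{so that}\qquad\|P_{\mathcal C}N\|^2=\|N\|^2-\|N'\|^2.$$

Define positive semidefinite operators on $\mathcal N$ by

$$\langle N,\Sigma N\rangle=\|N'\|^2,\qquad \langle N,E_uN\rangle=\|u^TN'\|^2,\qquad \langle N,F_vN\rangle=\|N'v\|^2.$$

Appending a unit vector $u\perp U$ to $U$ replaces $\Sigma$ by $\Sigma-E_u$. Appending $v/\|v\|$ to $V$, where $v\perp V$, replaces $\Sigma$ by $\Sigma-F_v/\|v\|^2$.

*Initialization.* For an orthonormal basis $N_1,\dots,N_q$ of $\mathcal N$, the matrix $\sum_iN_iN_i^T$ has trace $q$. Start with $V$ empty and with $U$ equal to the top $a_0=\lceil3\sqrt q\rceil$ eigenvectors of that matrix. At all later times, every unit $u\perp U$ satisfies

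$$E_u\preceq I,\qquad \operatorname{rank}E_u\le n,\qquad \operatorname{tr}E_u^2\le\operatorname{tr}E_u\le q/a_0. \tag{5}$$

*The potential.* Put $b=\lceil4\bar s/5\rceil$ and $w=16n$. When $V$ has $t$ columns, let

$$Q=\frac b8I+w(I-\Sigma)-\frac t4\Sigma,\qquad \Phi(Q)=\operatorname{tr}Q^{-2}.$$

Initially $Q\succeq(b/8)I$ and $b\ge40\sqrt q$, so $\Phi(Q)\le1/25$. We will keep $Q$ positive definite and $\Phi(Q)$ nonincreasing. In particular, $Q\succeq5I$ throughout.

On positive definite operators, $\Phi$ is convex and decreasing in the semidefinite order. For any positive definite $Q$ with inverse $B$, and any $\Gamma$, put

$$\Delta=B-(Q+\Gamma\Gamma^T)^{-1}=B\Gamma(I+\Gamma^TB\Gamma)^{-1}\Gamma^TB.$$

Since $0\preceq\Delta\preceq B$,

$$\Phi(Q)-\Phi(Q+\Gamma\Gamma^T)=2\operatorname{tr}B\Delta-\operatorname{tr}\Delta^2\ \ge\ \operatorname{tr}B\Delta\ \ge\ \operatorname{tr}\Delta^2. \tag{6}$$

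While $t<b$, we take one of the following two steps, with $B=Q^{-1}$.

*Left step.* Suppose that some unit $u\perp U$ has $\operatorname{tr}BE_u>1/8$. Append it to $U$. The new $Q$ dominates $Q+wE_u$.

Write $wE_u=\Gamma\Gamma^T$, where $\Gamma$ has $n$ columns. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\Gamma^TB\Gamma$. Then

$$w\operatorname{tr}\Delta E_u=\sum_{i=1}^n\frac{\mu_i^2}{1+\mu_i}\ge w\operatorname{tr}BE_u-n\ge\frac w{16}.$$

By the Cauchy–Schwarz inequality and (5), $\operatorname{tr}\Delta^2\ge a_0/(256q)$. By (6), the potential drops by at least this amount.

*Right step.* Otherwise $\operatorname{tr}BE_u\le1/8$ for all unit $u$, because $E_u$ depends only on the component of $u$ orthogonal to $U$. Put $\hat Q=Q-\Sigma/4$. Then $\hat Q\succeq\frac{19}{20}Q$, so $\hat B=\hat Q^{-1}\preceq\frac{20}{19}B$.

Let $N_i$ now be an orthonormal eigenbasis of $\hat B$, with eigenvalues $\lambda_i$. Since $\operatorname{tr}\hat BE_u=\sum_i\lambda_i\|u^TN_i'\|^2$, we have

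$$\lambda_i\le\frac4{19},\qquad \sum_i\lambda_iN_i'N_i'^T\preceq\frac5{38}I. \tag{7}$$

Let $v$ be a sum, with independent uniform signs, of the vectors of an orthonormal basis of $V^\perp$. Then $\|v\|^2\le n$ and $\mathbb EF_v=\Sigma$. A uniform sign vector $e$ satisfies $\mathbb E(e^TMe)^2\le(\operatorname{tr}M)^2+2\|M\|^2$ for every square matrix $M$. Also $\langle N_i',N'\rangle=\langle N_i,N'\rangle$. Bessel's inequality and (7) therefore give

$$\begin{aligned}\mathbb E\langle N,F_v\hat BF_vN\rangle&=\sum_i\lambda_i\,\mathbb E\langle N_i'v,N'v\rangle^2\\&\le\sum_i\lambda_i\big(\langle N_i,N'\rangle^2+2\|N_i'^TN'\|^2\big)\le\frac9{19}\|N'\|^2.\end{aligned}$$

Thus $\mathbb E\,F_v\hat BF_v\preceq\Sigma/2$, and some choice of signs satisfies

$$\operatorname{tr}\hat B^3(F_v-F_v\hat BF_v)\ge\tfrac12\operatorname{tr}\hat B^3\Sigma. \tag{8}$$

Apply (6) to $\hat Q$ with $\Gamma\Gamma^T=F_v$. Since $(I+M)^{-1}\succeq I-M$ for $M\succeq0$, we have $\Delta\succeq\hat B(F_v-F_v\hat BF_v)\hat B$. Hence

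$$\Phi(\hat Q+F_v)\le\Phi(\hat Q)-\tfrac12\operatorname{tr}\hat B^3\Sigma\le\Phi(Q),$$

where the last inequality follows from convexity at $\hat Q$. Append $v/\|v\|$ to $V$. Since $w\ge\|v\|^2$, the new $Q$ dominates $\hat Q+F_v$. So it is positive definite and the potential has not increased.

*Conclusion.* There are at most $256q/(25a_0)<3.5\sqrt q$ left steps, so $U$ has at most $8\sqrt q$ columns. The process ends with $t=b$. The width is then at most $8\sqrt q+4\bar s/5+1\le\bar s$. Positivity of the final $Q$ gives

$$I-\Sigma\succeq\frac{b/8}{16n+b/4}\,I\succeq\frac{b}{130\,n}\,I\succeq\frac{\bar s}{170\,n}\,I,$$

which is (3).

The test for a left step is a largest-eigenvalue problem. The left side of (8) is a polynomial of degree four in the signs, so suitable signs can be fixed one at a time by conditional expectations. This proves the claim on computation. ∎

### 4.4 The global result

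*Proof of Theorem 5.* In Step 5, $J^+J=P_{\mathcal N}$ and

$$J^+(y,\beta)=\mathrm Dh(X)^+y+\frac{\beta-\langle\nabla f(X),\mathrm Dh(X)^+y\rangle}{\|g\|^2}\,g.$$

Hence $\|J^+H(X)\|=t$. Assumption (ii) and $\|g\|\le G$ give

$$\|J^+(\mathrm DH(X+\xi)-J)\|\le K\|\xi\|/\|g\|\qquad\text{for }\|\xi\|\le1/L. \tag{9}$$

We use (9) only for $\|\xi\|\le7t/\gamma$, and $7t/\gamma=\gamma\|g\|/(2K)\le1/L$. Since $\|Y-X\|\le t$,

$$\|J^+H(Y)\|\le2t+\frac{Kt^2}{2\|g\|}\le3t.$$

Put $E=(J|_{\mathcal C})^+=(P_{\mathcal N}|_{\mathcal C})^+J^+$. By (3), $\|(P_{\mathcal N}|_{\mathcal C})^+\|\le1/\gamma$. Consider

$$T(Z)=Z-EH(Y+Z)$$

on the ball of radius $6t/\gamma$ in the range of $E$, where $EJ$ is the identity. On this ball $\|Y+Z-X\|\le7t/\gamma$, so (9) gives

$$\|\mathrm DT(Z)\|\le\frac{7Kt}{\gamma^2\|g\|}=\frac12.$$

Also $\|T(0)\|\le3t/\gamma$. Thus $T$ is a contraction of the ball into itself.

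Since $E$ is injective, the fixed point gives $H(X_{i+1})=0$. Therefore $X_{i+1}\in\mathcal M$, its rank is at most $\operatorname{rank}Y+\bar s\le k$, and

$$f(X_{i+1})=f(X)-\theta\|g\|^2\le f(X_i)-\theta\epsilon^2.$$

This bounds the number of steps. If the algorithm stops with $\operatorname{rank}Y>k-\bar s$, then $\operatorname{dist}(X,\mathbb R^{m\times n}_{\le k-\bar s})>\theta\|g\|$ by the choice of $Y$. ∎

### 4.5 The semidefinite result

*Proof of Theorem 6.* Let $H$ be a $C^1$ map into $\mathbb R^q$ defined near $X$, with $q\ge1$, and put $s=s(q)$. For $y\in\mathbb R^q$, define

$$S=\mathrm DH(X)^*y,\qquad \mu(y)=2\|SX\|^2+\lambda_1(S)_+^2,$$

with eigenvalues in decreasing order. Then $\mu(y)=0$ exactly when $-S\in\mathcal K_X$. Fix $\varepsilon>0$.

Suppose that $s<n$. By the count in Lemma 2, the condition $\lambda_1=\lambda_{s+1}$ has codimension at least $q$. Choose a linear map $y\mapsto\tilde S$ close to $y\mapsto S$ that avoids this condition for $y\ne0$. Define $\Theta(y)$ by replacing each eigenvalue $\lambda_i$ of $\tilde S$ by

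$$(\lambda_i)_+\,\frac{(\lambda_i-\lambda_{s+1})_+}{\lambda_1-\lambda_{s+1}},$$

and put $\Theta(0)=0$. If $s\ge n$, let $\Theta(y)$ be the positive part of $S$.

In both cases, $\Theta(y)$ is continuous in $y$, positive semidefinite, of rank at most $s$, and of norm $O(\|y\|)$. For a sufficiently close choice of $\tilde S$,

$$\langle S,\Theta(y)\rangle\ge\lambda_1(S)_+^2-\varepsilon\|y\|^2.$$

For $Y\succeq0$, the matrix

$$\Psi_Y(y)=(I+SX)\,Y\,(I+SX)^T+\Theta(y)$$

is positive semidefinite and has rank at most $\operatorname{rank}Y+s$. As $(Y,y)\to(X,0)$,

$$\Psi_Y(y)-Y=SX^2+X^2S+\Theta(y)+o(\|y\|).$$

Since $H$ is $C^1$, it follows that near $(X,0)$,

$$\langle y,H(\Psi_Y(y))-H(Y)\rangle\ge\mu(y)-2\varepsilon\|y\|^2. \tag{10}$$

(a) The case $p=0$ is trivial. Otherwise take $H=h$. By Robinson's condition and compactness of the sphere, we can choose $\varepsilon$ with $\mu(y)\ge3\varepsilon\|y\|^2$. By (10) and the acute angle lemma, $h(\Psi_Y(y))=0$ for some $y$ with $\|y\|\le\|h(Y)\|/\varepsilon$. Since $\|h(Y)\|=O(\operatorname{dist}(Y,\mathcal M))$, the claim follows.

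(b) Take $H=(f,h)$ and $y=(y_0,y')$. Suppose that $X$ is not a KKT point. If $\mu(y)+(y_0)_+^2=0$, then $y_0\le0$ and $-S\in\mathcal K_X$. The case $y_0<0$ would make $X$ a KKT point. The case $y_0=0$ forces $y'=0$ by Robinson's condition. So we can choose $\varepsilon$ with $\mu(y)+(y_0)_+^2\ge3\varepsilon\|y\|^2$.

For small $\delta>0$, (10) lets us apply the acute angle lemma on the ball $\|y\|\le\delta/\varepsilon$ to the map

$$y\mapsto H(\Psi_X(y))-H(X)+\big((y_0)_++\delta,\ 0\big).$$

Its zero gives a point of $\mathcal M^+_{\le k}$ within $O(\delta)$ of $X$ at which $f\le f(X)-\delta$. Letting $\delta\downarrow0$ contradicts criticality. ∎

## 5 Application

We return to the weighted low-rank approximation problem used in [1] and add linear constraints:

$$\min_{X\in\mathcal M_{\le k}}f(X),\qquad f(X)=\|A-X\|_W^2=\operatorname{vec}(A-X)^TW\operatorname{vec}(A-X). \tag{11}$$

Here $W$ is positive definite with condition number $\kappa(W)$, and $\mathcal M$ is any affine subspace of codimension $p\ge1$. The constraints may, for example, prescribe entries or sums of entries.

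Let $\mathcal N$ be the normal space of $\mathcal M$. Choose $\mathcal C=\mathcal C(U,V)$ of width $a+b<n$ with $\|P_{\mathcal C}N\|\ge\gamma\|N\|$ on $\mathcal N$ for some $\gamma>0$. When $s(p)<n$, Lemma 1 provides such a space of width at most $s(p)$. When $50\sqrt p\le\bar s<n$, Theorem 4 provides one of width at most $\bar s$ with $\gamma^2=\bar s/(170n)$. With orthonormal complements $U_\perp$ and $V_\perp$, put

$$\pi(X)=U_\perp^TXV_\perp,\qquad \mathcal F=\{X\in\mathcal M:\operatorname{rank}\pi(X)\le k\}.$$

**Corollary 1 (Removing Linear Constraints).** *We have $\mathcal M_{\le k}\subseteq\mathcal F\subseteq\mathcal M_{\le k+a+b}$. Minimizing $f$ on $\mathcal F$ is equivalent, by an explicit affine lifting, to a problem*

$$\min\big\{\|\bar A-\bar X\|_{\bar W}^2:\ \bar X\in\mathbb R^{(m-a)\times(n-b)}_{\le k}\big\} \tag{12}$$

*with $\kappa(\bar W)\le\kappa(W)/\gamma^2$. The lifting preserves critical points and global minimizers.*

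*Proof.* The kernel of $\pi$ is $\mathcal C$, so $\operatorname{rank}\pi(X)\le\operatorname{rank}X\le\operatorname{rank}\pi(X)+a+b$. This gives the inclusions.

Given $\bar D$, put $D_0=U_\perp\bar DV_\perp^T\in\mathcal C^\perp$. Then $\|P_{\mathcal N}D_0\|^2\le(1-\gamma^2)\|\bar D\|^2$. The matrix

$$D=D_0-(P_{\mathcal N}|_{\mathcal C})^+P_{\mathcal N}D_0$$

lies in $\mathcal N^\perp$ and satisfies $\pi(D)=\bar D$. Its two terms are orthogonal, so $\|D\|\le\|\bar D\|/\gamma$. Also $\pi$ does not increase norms. Hence

$$\|\bar D\|_{\bar W}^2=\min\{\|D\|_W^2:\ D\in\mathcal N^\perp,\ \pi(D)=\bar D\}$$

defines a quadratic form with eigenvalues in $[\lambda_{\min}(W),\lambda_{\max}(W)/\gamma^2]$. The minimizer is a linear function $\Lambda\bar D$.

Let $X_\circ$ minimize $f$ on $\mathcal M$, and put $\bar A=\pi(X_\circ)$. The points of $\mathcal F$ are exactly the matrices

$$X=X_\circ+\Lambda(\bar X-\bar A)+Z,\qquad \operatorname{rank}\bar X\le k,\quad Z\in\mathcal C\cap\mathcal N^\perp,$$

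and this representation is unique. Orthogonality in the $W$ inner product gives

$$f(X)=f(X_\circ)+\|\bar A-\bar X\|_{\bar W}^2+\|Z\|_W^2.$$

The required lifting is obtained by taking $Z=0$. ∎

Problem (12) has no constraint other than the rank bound, so the methods of [1, 2, 3, 4] apply to it. Every lifted iterate satisfies the $p$ linear constraints exactly. A global minimizer of (12) lifts to a matrix of rank at most $k+a+b$ whose cost is no larger than the optimal value of (11).
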